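# The Complexity of Rank-Dependent Decision Models for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference points and quantiles are two ways of comparing policies in Markov decision processes (MDP) with ordinal rewards. Drawing both the reference level and the quantile level at random yields rank-dependent utility, a model specified by a probability weighting function $w$. We study the cost of optimizing it within an additive error $\varepsilon$, over randomized policies, when utilities lie in $[0,1]$ and the number of reward levels is unbounded. We define an index $H_w(\varepsilon)$ that measures how far $w$ is from concave. For every fixed, efficiently approximable $w$, we give an algorithm running in time $2^{O(H_w(\varepsilon/8))}$ times a polynomial in the input size and $1/\varepsilon$. If $w$ consists of finitely many concave pieces, this scheme is fully polynomial. Otherwise, no fully polynomial scheme exists under the Exponential Time Hypothesis (ETH), and under Gap-ETH our exponent is optimal up to a constant factor and a rescaling of $\varepsilon$. The rescaling is by a constant if $w$ has finitely many convex or concave pieces, and by $O(\log(1/\varepsilon))$ in general. For the usual weighting functions of prospect theory, the optimal time under Gap-ETH is $2^{\Theta(1/\sqrt\varepsilon)}$.

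## 1 INTRODUCTION

Markov decision processes (MDP) [16] evaluate a policy by an expected sum of numeric rewards. For problems where rewards can only be ranked, Weng [20] summarizes a policy by the distribution of the rewards it collects, and studies two dual ways of comparing such distributions. The first fixes a reference point and maximizes the probability of reaching it [19]. The second fixes a probability and maximizes the corresponding quantile. Both are solved by linear programming. This leaves open how much richer a decision model can be before planning becomes intractable.

We answer this question for the family generated by these two models. Draw a reference level and a quantile level independently, and ask for the probability that the quantile reaches the reference. The result is rank-dependent utility (RDU) [17, 21], where the law of the quantile level acts as the weighting function $w$. The family contains Conditional Value-at-Risk (CVaR), all spectral risk measures [1], and the evaluation of gains in cumulative prospect theory [18].

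Its members have mostly been studied separately. Quantiles [9, 20] and CVaR [4] reduce to a search over one threshold. In [3], a spectral risk measure is optimized by an outer search over functions, with an MDP solved for each. In [12], finding an RDU-optimal deterministic strategy in a decision tree is shown to be NP-hard. For prospect theory in MDPs, [6] proves that the problem is in EXPTIME and is fixed-parameter tractable. More recently, [14] applies dynamic programming to a surrogate obtained by slicing the probability axis. To our knowledge, it was not known which weighting functions admit a fully polynomial approximation scheme (FPTAS), nor what the cost is for the others.

We show that a single index $H_w(\varepsilon)$, read off the graph of $w$, governs both questions. In the following, $w$ is fixed and efficiently approximable by step functions, the error is additive, and policies may randomize.

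- An $\varepsilon$-optimal policy can be computed in time $2^{O(H_w(\varepsilon/8))}$ times a polynomial (Theorem 1). Neither continuity nor convexity of $w$ is needed.
- If $w$ is not piecewise concave, this exponent is optimal up to a constant factor and a constant or logarithmic rescaling of $\varepsilon$. This holds unconditionally for deterministic methods that use a standard MDP solver as a black box (Theorem 2), and under Gap-ETH for all deterministic algorithms (Theorem 3).
- Under ETH, an FPTAS exists exactly when $w$ is piecewise concave. Among spectral risk measures, only finite mixtures of CVaRs have one (Corollary 2).

The running-time bounds also hold when RDU is applied to cumulated numeric rewards (Corollary 1 and Section 5.3).

Some ingredients are borrowed. Guessing a few quantiles of an optimal solution is a known technique for ordered objectives [2, 7], and adaptive dyadic partitions go back to [5]. Our lower bounds use the usual clause–variable consistency test and a standard hidden-vertex argument. The new elements are the index and the constructions that attain it from both sides.

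Section 2 recalls the framework, and Section 3 defines the decision models and the index. Section 4 gives the solving method. Section 5 proves the lower bounds.

## 2 BACKGROUND

Let $E=\{r^1<\dots<r^n\}$ be a scale of rewards. An *MDP with ordinal rewards* (ORMDP) has finite sets of states and actions, a transition function $T$, an initial distribution $\mu$ and a discount factor $\beta\in[0,1)$. We allow random rewards: action $a$ in state $s$ yields $r^i$ with probability $r_i(s,a)$. All data are rational, and $n$ is part of the input.

As in [20], a policy $\pi$ is described by its *reward distribution* and the associated decumulative vector:
$$f_i^\pi=(1-\beta)\sum_{t\ge0}\beta^t\,\Pr{}^\pi(\text{the reward at step }t\text{ is }r^i),\qquad G_i^\pi=\sum_{j\ge i}f_j^\pi .$$
The achievable distributions are exactly the vectors $f_i=\sum_{s,a}r_i(s,a)x_{sa}$ where
$$\sum_a x_{sa}-\beta\sum_{s',a}T(s',a,s)\,x_{s'a}=(1-\beta)\mu(s)\quad\forall s,\qquad x\ge0. \tag{C}$$
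Every solution of (C) is realized by the stationary policy that plays $a$ in $s$ with probability proportional to $x_{sa}$. Every vertex is realized by a stationary deterministic policy [16].

**Two decision models.** A *reference point* is a distribution $\rho$ on $E$. The first model of [20] maximizes $\sum_i\rho_iG_i^\pi$. The second maximizes a quantile. We use the upper one, $Q^\tau_+=\max\{r^i: G_i^\pi\ge1-\tau\}$.

**Complexity assumptions.** Algorithms are deterministic, and $\log$ is in base 2. Consider 3-CNF formulas with $m$ clauses.

**ETH** (in its sparsified form [11]). For some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0m})$.

**Gap-ETH** [8, 13]. For some $c_0,\gamma>0$, satisfiable formulas cannot be distinguished in time $O(2^{c_0m})$ from those in which every assignment violates at least $\gamma m$ clauses.

## 3 RANK-DEPENDENT DECISION MODELS

### 3.1 Combining Reference Points and Quantiles

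A *weighting function* is a nondecreasing, right-continuous map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Let $\Theta$ have distribution function $w$, and let $R$ be drawn independently from $\rho$. The value of a policy is
$$V_w(\pi)=\Pr\big(Q_+^{1-\Theta}\ge R\big)=\sum_{i=1}^n\rho_i\,w(G_i^\pi).$$
Give $r^i$ the utility $u_i=\rho_1+\dots+\rho_i$, and let $X$ be the utility of a reward drawn from $f^\pi$. Then
$$V_w=\int_0^1w\big(\Pr(X>t)\big)\,dt, \tag{1}$$
which is the usual expression of RDU. Every finite utility scale in $[0,1]$ arises in this way, possibly after adding an unused top reward.

The choice $w(p)=p$ gives the reference point model. The indicator of $p\ge1-\tau$ gives the utility of $Q_+^\tau$. The choice $w(p)=\max(0,p-1+\alpha)/\alpha$ gives CVaR, the mean of the worst fraction $\alpha$ of outcomes. Convex functions $w$ give the spectral risk measures.

A *step function* will mean a weighting function with finitely many values. Its *steps* are its maximal intervals of constancy, and its *knots* are their left endpoints. We use three properties of $w$.

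- It is *effective* if, given $\delta>0$, a step function $v$ with rational data and $\|v-w\|_\infty\le\delta$ can be computed in time polynomial in $1/\delta$. Note that then $|V_v-V_w|\le\delta$ for every policy.
- It is *piecewise concave* if there are breakpoints $0=t_0<\dots<t_k=1$ such that $w$ is concave on each $(t_{j-1},t_j)$.
- It is *tame* if there are finitely many breakpoints such that $w$ is convex or concave on each of these open intervals.

The *planning problem* for a fixed effective $w$ takes an ORMDP and a rational reference point, of total size $L$, and an error $\varepsilon\in(0,1/2]$. It asks for a stationary policy $\pi$, possibly randomized, with $V_w(\pi)\ge\sup_{\pi'}V_w(\pi')-\varepsilon$. An FPTAS solves it in time $\mathrm{poly}(L,1/\varepsilon)$.

### 3.2 An Index of Nonconcavity

A *dent* of $w$ is a triple $x<z<y$ in $[0,1]$ whose *depth*
$$\frac{y-z}{y-x}\,w(x)+\frac{z-x}{y-x}\,w(y)-w(z)$$
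is positive. Thus $w$ is concave on an interval exactly when the interval contains no dent. Dents, or intervals $[x,y]$, are *non-overlapping* if the open intervals $(x,y)$ are disjoint. Define
$$H_w(\varepsilon)=\max\sum_j\Big\lceil\log\frac{d_j}{\varepsilon}\Big\rceil ,$$
where the maximum is over families of non-overlapping dents with depths $d_j>\varepsilon$. The empty family gives 0. The index is nonincreasing in $\varepsilon$. Informally, a dent of depth $d$ forces the planner to guess about $\log(d/\varepsilon)$ bits of one quantile of the optimal distribution.

**Lemma 1.** *Let $w$ and $v$ be weighting functions.*

1. *$H_w(\varepsilon)\le1/\varepsilon$.*
2. *If $\|v-w\|_\infty\le\varepsilon/4$, then $H_v(\varepsilon)\le H_w(\varepsilon/2)$.*
3. *If $w$ is piecewise concave, then $H_w(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise, $H_w(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$.*

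*Proof.* A depth is at most $w(y)-w(x)$, so the depths in a family sum to at most 1. As $\lceil\log t\rceil\le t$ for $t>1$, item 1 follows. For item 2, a dent of depth $d>\varepsilon$ for $v$ has depth at least $d-\varepsilon/2>d/2$ for $w$.

If $w$ is piecewise concave, the interval $[x,y]$ of every dent contains a breakpoint. Each breakpoint lies in at most two intervals of a family. Families therefore have bounded size, which gives the first half of item 3.

Conversely, suppose that families have bounded size. For every $t<1$, $w$ is concave on some $(t,t')$, since otherwise infinitely many non-overlapping dents could be chosen to the right of $t$. Set $t_0=0$, and let $t_{j+1}\le1$ be largest such that $w$ is concave on $(t_j,t_{j+1})$. Each $(t_j,t_{j+2})$ contains a dent, so the sequence reaches 1 and $w$ is piecewise concave. Hence, if $w$ is not piecewise concave, it has a family of $k$ dents for every $k$. This family gives $H_w(\varepsilon)\ge k\log(1/\varepsilon)-O_k(1)$. □

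For a step function, we may *round* a dent by moving $x$ and $y$ down to the knots of their steps. The point $y$ stays to the right of $z$, the depth does not decrease, and non-overlapping dents remain so. The index of a step function is therefore a maximum-weight packing of intervals between knots. It can be computed in polynomial time by dynamic programming.

**Example 1.** Let $w$ be continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $w''>0$ somewhere. Assume that $w''(p)\le K(p(1-p))^{\alpha-2}$ for some $K$ and some $\alpha\in(0,1)$. Then $H_w(\varepsilon)=\Theta(\varepsilon^{-1/2})$.

For the lower bound, cut an interval where $w''$ is bounded below by a positive constant into pieces of length proportional to $\sqrt\varepsilon$. For the upper bound, $w(p)+K'(p^\alpha+(1-p)^\alpha)$ is concave for large $K'$. A dent of $-p^\alpha$ on $[x,y]$ has depth $O((y^{\alpha/2}-x^{\alpha/2})^2)$: use the bound $y^\alpha$ if $y\ge2x$, and the second derivative otherwise. The same holds symmetrically for $-(1-p)^\alpha$. Thus $\sum_j\sqrt{d_j}=O(1)$ for every family of dents of $w$, and we conclude with $\lceil\log t\rceil\le2\sqrt t$.

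This covers $w(p)=p^a$ with $a>1$, and the inverse S-shaped functions of Tversky and Kahneman [18] and of Prelec [15]. These functions are tame, and they are effective when their parameters are rational.

**Example 2.** Mix the CVaRs of levels $2^{-j}$ with weights $2^{-j}$, for $j\ge1$. Up to an error $\varepsilon/4$, the function $w$ has $O(\log(1/\varepsilon))$ kinks. The kinks carry non-overlapping dents of depth $\Omega(2^{-j})$. Hence $H_w(\varepsilon)=\Theta(\log^2(1/\varepsilon))$.

## 4 SOLVING METHOD

We guess a coarse outline of the optimal decumulative function, and replace $w$ by a concave function on each part of the outline. The outline is refined only where the decumulative function crosses a deep dent.

**Theorem 1.** *For every effective $w$, the planning problem can be solved in time*
$$2^{O(H_w(\varepsilon/8))}\cdot\mathrm{poly}(L,1/\varepsilon),$$
*with an absolute constant in the exponent. If $w$ is convex, the returned policy can be taken stationary deterministic.*

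*Proof.* Put $\eta=\varepsilon/4$, and compute a step function $v$ within $\eta/4$ of $w$. Compute $H=H_v(\eta)$. By Lemma 1, $H\le H_w(\varepsilon/8)$. Let $h$ be the least integer with $2^h\ge H+1$.

For a union $J$ of consecutive steps, let $D(J)$ be the supremum of the depths of the dents of $v$ in $J$, or 0 if there is none. Let $\hat v_J$ be the concave envelope of $v$ on $J$, extended by continuity to the closure $\bar J$. It is the upper hull of the points $(p,v(p))$ at the knots of $J$, continued as a constant over the last step. Since $v$ is nondecreasing,
$$v\le\hat v_J\ \text{ on }J,\qquad \hat v_J\le v+D(J)\ \text{ on }\bar J. \tag{2}$$
From left to right, group the steps into maximal *blocks* $B$ with $D(B)\le\eta$. The union of two consecutive blocks contains a dent deeper than $\eta$. So there are at most $2H+1$ blocks.

*The algorithm.* An *outline* is a partition of $[0,1)$ into at most $K=3\cdot2^h$ dyadic intervals, called cells, together with a union $J_C$ of consecutive blocks for each cell $C$. Reading the cells from left to right, and listing the highest and then the lowest block of each $J_C$, must give a nonincreasing sequence. Partitions correspond to binary trees with at most $K$ leaves, so there are at most $4^K$ of them. Each has at most $2^{2K+2H+1}$ admissible sequences. There are thus $2^{O(H+1)}$ outlines.

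Given a decumulative vector $G$, write $g(t)=G_i$ for $t\in[u_{i-1},u_i)$, where $u_0=0$. Then $V_v=\int_0^1v(g(t))\,dt$. For each outline, solve
$$\max\ \sum_C\int_C\hat v_{J_C}(g(t))\,dt\qquad\text{s.t. (C) and } g(t)\in\bar J_C\ \text{ for all }C\text{ and }t\in C .$$
The objective is a nonnegative combination of concave piecewise linear functions of the $G_i$. So this is a linear program of size $\mathrm{poly}(L,1/\varepsilon)$. Among the solutions found, return the one with the largest $V_v$.

*A good outline exists.* Let $g^*$ come from a policy that maximizes $V_v$, which takes finitely many values. For a dyadic interval $C$, let $J_C$ be the smallest union of consecutive blocks containing $g^*(C)$. Start from the $2^h$ cells of length $2^{-h}$. Split a cell of length $2^{-h-i}$ into halves whenever
$$D(J_C)>2^i\eta .$$
The process stops because $D\le1$.

Call a split cell *terminal* if neither of its halves is split. Terminal cells are disjoint. List them from left to right as $C_1,C_2,\dots$, with lengths $2^{-h-i_1},2^{-h-i_2},\dots$ Each $J_{C_l}$ contains at least two blocks, since $D(J_{C_l})>\eta$. As $g^*$ is nonincreasing, the intervals $J_{C_l}$ with $l$ odd are therefore pairwise disjoint, and so are those with $l$ even. Moreover, $J_{C_l}$ contains a dent deeper than $2^{i_l}\eta$, which contributes at least $i_l+1$ to the index. Hence
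$$\sum_l(i_l+1)\le2H .$$
Every split cell is either some $C_l$ or one of its $i_l$ ancestors. So there are at most $2H$ splits, and at most $2^h+2H\le K$ final cells. These cells and their intervals $J_C$ form an outline. Each final cell satisfies $|C|\,D(J_C)\le2^{-h}\eta$, so
$$\sum_C|C|\,D(J_C)\le3\eta .$$

*The error.* The function $g^*$ is feasible for the program of this outline. By the first inequality of (2), the value of this program is at least $\max V_v$. By the second, its solution satisfies $V_v\ge\max V_v-3\eta$. Passing from $v$ to $w$ costs $\eta/2$, so the returned policy is $\varepsilon$-optimal.

If $w$ is convex, then $V_w$ is convex on the polytope (C). Write the solution as a convex combination of vertices, which takes polynomial time [10]. One of these vertices is at least as good for $V_w$. Selecting the best vertex for $V_v$ costs a further $\eta/2$, for a total loss of at most $4\eta=\varepsilon$. □

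The proof uses the MDP only through a linear description of its achievable distributions. It therefore also applies to cumulated rewards.

**Corollary 1.** *Let $w$ be effective, and let rewards be numbers in $[0,1]$. Apply (1) to the average reward over a finite horizon $N$, or to the normalized discounted return $(1-\beta)\sum_t\beta^tr_t$. An $\varepsilon$-optimal history-dependent randomized policy can be computed in time $2^{O(H_w(\varepsilon/16))}$ times a polynomial in $L$, $1/\varepsilon$, and $N$ or $1/(1-\beta)$ respectively.*

*Proof.* In the discounted case, truncate after $O(\log(1/\varepsilon)/(1-\beta))$ steps. In both cases, round each term of the sum down to a common grid, so that the return changes by at most $\varepsilon/4$ on every history. Then (1) changes by at most $\varepsilon/4$. Add the time and the rounded partial sum to the state. The achievable laws of the rounded return are a linear image of the flow polytope of this finite-horizon MDP, whose size is polynomial in the stated parameters. Apply the algorithm above with error $\varepsilon/2$. □

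A *planner* is an oracle that receives arbitrary numeric values for the reward levels and returns the reward distribution of an optimal policy of the resulting standard MDP. Linear optimization and separation are polynomially equivalent for polytopes whose vertices have a known bit size [10]. So each program above can also be solved with a number of planner calls that is polynomial in $n$, $1/\varepsilon$, and the bit sizes of $\rho$ and of the vertices.

## 5 LOWER BOUNDS

In this section, $w$ is effective and not piecewise concave. We first turn dents into intervals on which $w$ lies uniformly below its chord. We then use these intervals to store $\Omega(H_w)$ bits in a reward distribution, so that any inconsistency about the bits lowers the value.

### 5.1 From Dents to Registers

A dent gives information at one point only, and a randomized policy might avoid that point. The next lemma spreads the loss over a whole interval.

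**Lemma 2.** *Let $(x,z,y)$ be a dent of depth $D$ of a step function $v$, where $x$ and $y$ are knots. Put $d=D/(6\ln(4/D))$. There are knots $a<b$ in $[x,y]$ such that, for all $t\in[0,1]$,*
$$v(a+t(b-a))\le(1-t)v(a)+t\,v(b)-d\min(t,1-t).$$

*Proof.* Note that $d\le D/8$. We shrink an interval $[a,b]$, initially $[x,y]$. Let $\ell$ be the chord of $v$ over the current interval, and put $W=v(b)-v(a)$ and $\lambda=(z-a)/(b-a)$. Two moves are allowed.

- *Left move.* If a knot $p\in(a,z)$ has $v(p)>\ell(p)-\theta d$, where $\theta=\frac{p-a}{b-a}$, replace $a$ by $p$.
- *Right move.* If a knot $p\in(z,b)$ has $v(p)>\ell(p)-\theta d$, where $\theta=\frac{b-p}{b-a}$, replace $b$ by $p$.

As there are finitely many knots, eventually no move applies. Denote the quantities after a move with a prime. A left move lowers $\ell(z)$ by at most $\theta d(1-\lambda')=d(\lambda-\lambda')$. It also satisfies $0\le\lambda-\lambda'\le\theta$ and
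$$W'-d\le(1-\theta)(W-d).$$
A right move lowers $\ell(z)$ by at most $\theta d\lambda'=d(\lambda'-\lambda)$, and does not increase $W$.

We claim that $\ell(z)-v(z)\ge D/2$ at all times. Suppose that this held before the latest move. Then now $W\ge\ell(z)-v(z)\ge D/2-d$, so $W-d\ge D/4$. Initially $W-d\le1$, so the values $\theta$ of all left moves made so far sum to at most $\ln(4/D)$. Since $\lambda$ stays in $[0,1]$, its total variation is at most $1+2\ln(4/D)\le3\ln(4/D)$. Hence $\ell(z)$ has dropped by at most $3d\ln(4/D)=D/2$, which proves the claim.

For the final interval, consider the lines
$$\ell_1(p)=\ell(p)-d\,\frac{p-a}{b-a},\qquad \ell_2(p)=\ell(p)-d\,\frac{b-p}{b-a}.$$
By the claim, both are increasing and both exceed $v$ at $z$. As no move applies, $v\le\ell_1$ at the knots of $[a,z]$, and hence on all of $[a,z]$. Likewise, $v\le\ell_2$ at $z$ and at the knots of $(z,b]$, and hence on all of $[z,b]$. So $v\le\max(\ell_1,\ell_2)$ on $[a,b]$, as required. □

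Let $\zeta\in\{\frac12,\frac14,\dots\}$ and put
$$\eta=\frac{\zeta}{4\Lambda},\qquad \Lambda=\begin{cases}1&\text{if }w\text{ is tame,}\\ 6\log(8/\zeta)&\text{otherwise.}\end{cases}$$
Let $v$ be a step function with $\|v-w\|_\infty\le\delta\le\eta/4$. For $1\le k\le\log(1/\zeta)$, a *$k$-well* is an interval $[a,b]$ between two knots such that, for all $t\in[0,1]$,
$$v(a+t(b-a))\le(1-t)v(a)+t\,v(b)-2^k\eta\min(t,1-t)+2\delta. \tag{3}$$
Taking $t=1/2$ shows that $v(b)-v(a)\ge2^k\eta-4\delta>0$. A *$k$-bit register* is a pair of $k$-wells. A *register system* is a set of registers whose wells are all non-overlapping. Its *capacity* is its total number of bits.

**Lemma 3.** *From $v$, $\zeta$ and $\delta$, one can compute in polynomial time a register system whose capacity is at least $H_w(\zeta)/3$ whenever $\zeta$ is below a threshold depending only on $w$.*

*Proof.* Take a family of dents attaining $H_w(\zeta)$. Consider a member of depth $D>\zeta$, and let $k=\lceil\log(D/\zeta)\rceil$, so that $D/2>2^{k-2}\zeta$. Round it to the knots of $v$. Its depth for $v$ is then at least $D-2\delta$, and its depth for $w$ is at least $D-4\delta$. Both exceed $D/2$.

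If $w$ is not tame, Lemma 2 gives a subinterval with $d\ge(D/2)/\Lambda\ge2^k\eta$. This is a $k$-well.

If $w$ is tame, discard the $O(1)$ rounded dents whose closed interval contains a breakpoint. Every other one lies in an interval where $w$ is convex. The difference between the chord of $w$ and $w$ is then concave, vanishes at both ends, and exceeds $D/2$ somewhere. It is therefore at least $(D/2)\min(t,1-t)$. Replacing $w$ by $v$ gives (3).

In both cases we get non-overlapping wells whose parameters $k$ sum to at least $H_w(\zeta)-O(\log(1/\zeta))$. Condition (3) can be tested in polynomial time, so dynamic programming finds a family of wells maximizing this sum. Sort it by decreasing $k$ and pair consecutive wells, giving each pair the smaller parameter. The capacity is at least half of the sum with its largest term removed. It is thus at least $H_w(\zeta)/2-O(\log(1/\zeta))$, and Lemma 1(3) concludes. □

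### 5.2 Storing Bits in a Reward Distribution

Fix a register system and positive weights $\alpha_j$ summing to 1. Register $j$ has $k_j$ bits and wells $I_j=[a_j,b_j]$ and $I'_j=[a'_j,b'_j]$. Name them so that $W_j=v(b_j)-v(a_j)$ is at most $W'_j=v(b'_j)-v(a'_j)$. Identify the possible contents of register $j$ with
$$Y_j=\{0,\,2^{-k_j},\,\dots,\,1-2^{-k_j}\}.$$

Give the two wells segments $U_j$ and $U'_j$ of the utility axis, with lengths
$$|U_j|=\frac{\alpha_j}{2},\qquad |U'_j|=\frac{\alpha_j}{2}\cdot\frac{W_j}{W'_j}.$$
The total length is at most 1. Lay the segments end to end from 0, in the order opposite to that of their wells.

A *profile* $\nu$ consists of a distribution $\nu_j$ on $Y_j$ for each $j$. It defines a distribution $X(\nu)$ on $[0,1]$, affine in $\nu$, as follows.

- A mass $|I_j|$ is placed at relative position $y$ in $U_j$, with $y$ distributed as $\nu_j$.
- A mass $|I'_j|$ is placed at relative position $1-y$ in $U'_j$, with $y$ distributed as $\nu_j$.
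- Each gap between consecutive wells gives an atom, of mass equal to its length, at the common endpoint of their segments. The gap to the right of all wells gives an atom at 0. The gap to the left of all wells gives an atom at the end of the last segment.

The finitely many possible positions are the utilities of our reward levels. They determine the reference point. Define the *disagreement* of a profile by
$$\Delta(\nu)=\sum_j\alpha_j\big(1-\max_y\nu_j(y)\big).$$
It is a concave function of $\nu$.

**Lemma 4.** *Let $V_0=\sum_j\big(|U_j|\,v(a_j)+|U'_j|\,v(b'_j)\big)$. For every profile,*
$$V_v(X(\nu))\le V_0-\frac\eta2\,\Delta(\nu)+2\delta .$$
*If every $\nu_j$ is a point mass, then $V_v(X(\nu))=V_0$.*

*Proof.* At relative position $s\in(0,1)$ in $U_j$, the mass lying strictly above is $a_j+|I_j|\,\nu_j(y>s)$. In $U'_j$, it is $a'_j+|I'_j|\,\nu_j(1-y>s)$. Beyond the last segment, it is 0. Let $\bar y_j$ be the mean of $\nu_j$, and let $y^\circ_j\in Y_j$ be a median. Then
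$$\int_0^1\min\big(\nu_j(y>s),\,\nu_j(y\le s)\big)\,ds=\mathbb E_{\nu_j}|y-y_j^\circ|\ge2^{-k_j}\big(1-\max_y\nu_j(y)\big).$$
By (3), the contribution of $U_j$ to the integral (1) for $v$ is at most
$$|U_j|\Big(v(a_j)+W_j\bar y_j-\eta\big(1-\max_y\nu_j(y)\big)+2\delta\Big).$$
The contribution of $U'_j$ is at most $|U'_j|\big(v(b'_j)-W'_j\bar y_j+2\delta\big)$. The terms in $\bar y_j$ cancel, since $|U_j|W_j=|U'_j|W'_j$. Summing over $j$ gives the inequality.

For point masses, $v$ is evaluated only at endpoints of wells. The two contributions are then exactly $|U_j|(v(a_j)+W_j\bar y_j)$ and $|U'_j|(v(b'_j)-W'_j\bar y_j)$. □

### 5.3 Optimality of the Solving Method

For a constant $C$, write
$$\varepsilon_C=\begin{cases}C\varepsilon&\text{if }w\text{ is tame,}\\ C\varepsilon\log(1/\varepsilon)&\text{otherwise.}\end{cases}$$
Our first bound needs no complexity assumption.

**Theorem 2.** *Let $w$ be effective and not piecewise concave. There are $c,C>0$ such that the following holds for all small $\varepsilon$. Every deterministic algorithm that accesses the ORMDP only through a planner, and estimates the optimal value within $\varepsilon$, makes at least $2^{cH_w(\varepsilon_C)}$ calls on some instance with $\mathrm{poly}(1/\varepsilon)$ reward levels.*

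*Proof.* Take the smallest $\zeta$ with $\eta\ge100\varepsilon$, and $\delta=\varepsilon$. Then $\zeta\le\varepsilon_C$ for a suitable $C$. Lemma 3 gives a register system of capacity $q\ge H_w(\varepsilon_C)/3$. Put $\alpha_j=k_j/q$.

By the Gilbert–Varshamov bound, there is a set $Z\subseteq\{0,1\}^q$ of size at least $2^{q/6}$ whose words differ pairwise in at least $q/4$ positions. Each $z\in Z$ defines a profile $\nu^z$ of point masses.

Let $M_0$ have one state, and one action for each pair of distinct words $z,z'\in Z$, with reward distribution $X((\nu^z+\nu^{z'})/2)$. Each of these profiles has disagreement at least $1/8$. By concavity, so does the profile of every policy. By Lemma 4, the optimal value of $M_0$ for $w$ is at most $V_0-\eta/16+3\delta<V_0-3\varepsilon$.

Let $M_z$ be $M_0$ with an extra action of reward distribution $X(\nu^z)$. Its optimal value is at least $V_0-\varepsilon$. So no estimate is correct for both $M_0$ and $M_z$.

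Let the planner of $M_z$ answer as in $M_0$ unless the extra action is strictly better than all the others. For a given linear objective, this can happen only if $z$ is the unique word for which $X(\nu^z)$ maximizes the objective. Each call therefore separates $M_0$ from at most one $M_z$, and at least $|Z|$ calls are needed on $M_0$. □

We now allow the algorithm to inspect the whole ORMDP.

**Theorem 3.** *Let $w$ be effective and not piecewise concave.*

1. *Under Gap-ETH, there are $c,C>0$ such that no algorithm solves the planning problem in time $2^{cH_w(\varepsilon_C)}\cdot\mathrm{poly}(L,1/\varepsilon)$.*
2. *Under ETH, the planning problem has no FPTAS.*

*Both statements hold for every fixed discount factor, even if all states are absorbing.*

*Proof.* Consider a formula with $m$ clauses that is either satisfiable, or such that every assignment violates at least $\gamma m$ clauses. For item 1, $\gamma$ is the constant of Gap-ETH, which we may take rational. For item 2, $\gamma=1/m$.

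*Choice of parameters.* For $\zeta=\frac12,\frac14,\dots$, put $\varepsilon=\delta=\gamma\eta/48$, compute $v$, and run the algorithm of Lemma 3. Stop as soon as the capacity is at least $3m$. This eventually happens, because $H_w$ is unbounded. The attempt at $2\zeta$, if any, failed, so
$$H_w(2\zeta)\le9m+O(1). \tag{4}$$
By Lemma 1(3), $\log(1/\zeta)=o(m)$. Hence $1/\varepsilon=2^{o(m)}$.

*The ORMDP.* Give each of the at most $3m$ variables its own bit, and discard the unused registers. A clause *touches* a register if the register holds one of its variables. Let $m_j$ be the number of clauses touching register $j$, and put $\alpha_j=m_j/\sum_lm_l$. Note that $\sum_lm_l\le3m$.

Create one absorbing state for each clause. Its initial probability is $\sum_j(|I_j|+|I'_j|)/m_j$, summed over the registers that the clause touches. An action chooses contents $y_j\in Y_j$ for these registers in such a way that the clause is satisfied. Its reward lies at relative position $y_j$ in $U_j$, or $1-y_j$ in $U'_j$, with probabilities proportional to $|I_j|/m_j$ and $|I'_j|/m_j$ respectively. One further absorbing state carries the remaining initial probability and produces the atoms of the gaps.

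Each state has at most $\zeta^{-3}$ actions. So the instance is built in time $\mathrm{poly}(m,1/\varepsilon)=2^{o(m)}$.

Under any policy, the normalized discounted action frequencies in a clause state define a distribution of contents for the registers it touches. Let $\nu_j$ be the average of the marginals on $Y_j$ over the $m_j$ clauses touching $j$. By construction, the reward distribution of the policy is $X(\nu)$.

*Satisfiable formulas.* Let all clauses play according to one satisfying assignment. Every $\nu_j$ is then a point mass, so $V_v=V_0$. Consequently, every policy that is $\varepsilon$-optimal for $w$ has
$$V_v\ge V_0-\varepsilon-2\delta=V_0-3\varepsilon .$$

*Other formulas.* Take any policy, and let $y_j^*$ be a mode of $\nu_j$. The assignment encoded by $y^*$ violates at least $\gamma m$ clauses. In the state of such a clause, every action differs from $y^*$ on some register. Therefore
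$$\sum_jm_j\big(1-\nu_j(y_j^*)\big)\ge\gamma m ,$$
and $\Delta(\nu)\ge\gamma/3$. By Lemma 4, $V_v\le V_0-\gamma\eta/6+2\delta=V_0-6\varepsilon$.

Evaluating $V_v$ on an $\varepsilon$-optimal policy thus distinguishes the two cases. An FPTAS would do so in time $2^{o(m)}$, which proves item 2.

For item 1, $\gamma$ is constant, so $2\zeta=384\Lambda\varepsilon/\gamma\le\varepsilon_C$ for a suitable $C$. By (4), an algorithm with the stated running time would distinguish the two cases in time $2^{9cm+o(m)}$. This contradicts Gap-ETH if $9c<c_0$. □

These instances are one-step decision problems. Theorem 3 therefore also applies to decision trees with randomized strategies, and to the problems of Corollary 1, already for $N=1$ or $\beta=0$.

It also holds with deterministic rewards and a single initial state, as in [20], if $\beta$ is part of the input. To see this, discard the register containing the rightmost well. This costs $O(\log(1/\zeta))$ bits, which Lemma 3 can afford, and gives the gap atom at 0 a positive mass $\sigma$. Choose $\beta$ with $1-\beta^2\le\sigma$. Use a first step to draw a clause state, or the state of the gaps, and a second to move to an absorbing state with the drawn reward. Both steps pay utility 0. Their total mass $1-\beta^2$ is deducted from that atom, and the remaining masses are divided by $\beta^2$.

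**Corollary 2.** *Assume ETH, and let $w$ be effective. The planning problem has an FPTAS if and only if $w$ is piecewise concave. If $w$ is convex, it has one if and only if the criterion is a finite mixture of CVaRs, counting the mean and the worst case as CVaRs.*

*Proof.* Combine Theorem 1, Lemma 1(3) and Theorem 3(2). A convex weighting function is piecewise concave exactly when it is piecewise linear, with a possible jump at 1. These are the stated mixtures. □

**Corollary 3.** *Let $w$ be effective, tame, and as in Example 1. The planning problem can be solved in time $2^{O(1/\sqrt\varepsilon)}\,\mathrm{poly}(L)$. Under Gap-ETH, it cannot be solved in time $2^{o(1/\sqrt\varepsilon)}\,\mathrm{poly}(L)$. It has no FPTAS unless P = NP.*

*Proof.* The first two claims follow from Theorems 1 and 3. For the last, (4) gives $1/\zeta=O(m^2)$, so the reduction with $\gamma=1/m$ runs in polynomial time. □

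In the same way, the optimal dependence on $\varepsilon$ in Example 2 is $2^{\Theta(\log^2(1/\varepsilon))}$ under Gap-ETH.

## 6 CONCLUSION

The two decision models of [20] are special cases of rank-dependent utility. We showed that the cost of approximate planning in this family is governed by the index $H_w$ of the weighting function. Under ETH, the effective weighting functions with an FPTAS are exactly the piecewise concave ones, which include reference points, quantiles and CVaR. For the others, the algorithm of Theorem 1 has an optimal exponent under Gap-ETH, up to a constant factor and the stated rescaling of $\varepsilon$.

Two questions remain open. For weighting functions that are not tame, Lemma 2 loses a logarithmic factor in $\varepsilon$, and we do not know the exact complexity within that margin. For nonconvex $w$, our algorithm may return a randomized policy, and optimization over stationary deterministic policies is not covered.
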